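# A criterion for the equality of the coupled and decoupled values in a planning problem with Borel costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planning problem of Carlier and Lachapelle, workers are assigned to tasks and trained by a control. The control may depend on the task (coupled case) or on the worker alone (decoupled case). They proved that the two values agree if the value function is continuous and the distribution of workers is atomless. We replace both hypotheses by one condition, the absence of *bottlenecks*. For Borel costs satisfying a boundedness assumption, it implies equality for all marginals that are absolutely continuous with respect to two reference measures. It is also necessary, provided distant tasks call for different controls and the reference measure on tasks is not a Dirac mass. When finitely many controls are uniformly almost optimal, it says that no worker has a monopoly on a task, in a measure-theoretic sense. The criterion also applies to Monge's problem with a bounded Borel cost.

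**Keywords:** optimal transport, optimal control, discontinuous costs, Monge problem.

## 1 Introduction

Optimal transport describes the cheapest way of assigning a population of workers $x$ to a population of tasks $y$. Carlier and Lachapelle [6] added a second decision, a costly control that changes the worker's skill over time. In their *coupled* problem the control is tailored to the pair $(x,y)$, and one obtains a Kantorovich problem whose cost is the value function $v(x,y)$. In their *decoupled* problem all workers of type $x$ receive the same training. Their comparison result [6, Proposition 3.1] states that this restriction does not change the value when $v$ is continuous and the distribution of workers is atomless. The proof uses the weak density of transport maps among transport plans (see Ambrosio [2]).

That density argument has been extended in several directions. Pratelli [14] proved that the Monge and Kantorovich values agree for continuous, possibly infinite, costs on Polish spaces. More general spaces are treated by Lipchyus [12] and by Bogachev, Kalinin and Popova [5]. Continuity can be weakened in the manner of Lusin's theorem, as in the virtual continuity of [16]. Lacker [11, Proposition 2.11] covers bounded costs that are continuous in $y$. Acciaio, Beiglböck and Pammer [1, Theorem 3.7] treat continuous costs that depend nonlinearly on the conditional law of $y$. All of these are sufficient conditions based on some form of continuity. They do not cover, for instance, a bonus paid when a worker with limited training speed reaches the target skill exactly.

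We determine what is actually needed. Under a boundedness assumption, the only obstruction is a *bottleneck*: some workers and tasks can be matched below a certain cost, but a trained worker can meet only a bounded demand below that cost. Without bottlenecks, the values agree for all absolutely continuous marginals. With one, they differ for some bounded densities, provided distant tasks require different controls and the tasks are not reduced to one type (Theorem 3.1).

The condition can be read on $v$ (Theorem 4.1). Every bottleneck contains a *niche*, in which each task has only countably many suitable workers. In the models of [6] on compact sets, with any bounded Borel matching cost added, a bottleneck exists exactly when there is a *monopoly*, in which each task has at most one suitable worker. An atom is the simplest monopoly, so the two hypotheses of [6] serve the same purpose. The criterion concerns a whole class of marginals, and we do not claim that it is necessary for one given pair.

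Approximation by maps cannot prove these results, since the coupled and decoupled values may agree while the Monge value is larger (Section 5). We instead obtain approximate prices for the tasks from Ekeland's principle [7]. The removal of small overloads is borrowed from the generalized assignment problem [15]. Section 4 uses the approximate purification of Aumann, Katznelson, Radner, Rosenthal and Weiss [3]. The link between countable sections and domination by a measure goes back to Mokobodzki [13].

Section 2 sets up the problems and the three obstructions. Section 3 proves the criterion, and Section 4 expresses it in terms of $v$. Section 5 contains applications and counterexamples.

## 2 The coupled and decoupled problems

### 2.1 The optimization problems

Let $\mathcal X$ (workers), $\mathcal Y$ (tasks) and $\mathcal U$ (controls) be nonempty Borel subsets of complete separable metric spaces. The total cost is a Borel function $F:\mathcal X\times\mathcal Y\times\mathcal U\to[0,+\infty]$, and the value function is
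$$v(x,y):=\inf_{u\in\mathcal U}F(x,y,u).$$
Unless otherwise stated, **$v$ is bounded**, and we put $t_0:=1+\sup v$. The sets $\{v<t\}$ are analytic, hence universally measurable. A *policy* is a Borel map $\alpha:\mathcal X\to\mathcal U$, and we write $F_\alpha(x,y):=F(x,y,\alpha(x))$.

For probability measures $\mu_0,\nu_0$, let $\Pi(\mu_0,\nu_0)$ be the set of transport plans. The two problems are
$$(\mathcal P)\quad\inf_{\gamma\in\Pi(\mu_0,\nu_0)}I(\gamma),\quad I(\gamma):=\int v\,d\gamma,\qquad\qquad(\mathcal Q)\quad\inf_{\gamma\in\Pi(\mu_0,\nu_0)}\ \inf_\alpha\int F_\alpha\,d\gamma .$$
Clearly $\inf(\mathcal Q)\ge\inf(\mathcal P)$. Write $\gamma=\gamma^x\otimes\mu_0$ and $v_\gamma(x):=\inf_u\int F(x,y,u)\,d\gamma^x(y)$. By measurable selection [4, Proposition 7.50], the inner infimum in $(\mathcal Q)$ equals $\int v_\gamma\,d\mu_0$, which is the formulation of [6]. We also use selection as follows: if $S$ is a Borel map and $v(x,S(x))<t$ almost everywhere on a set, then some policy satisfies $F_\alpha(x,S(x))<t$ almost everywhere on that set.

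The following assumptions will be invoked separately.

- **(H1)** For every $t$ there is $M$ such that $F(x,y,u)\le t$ implies $F(x,y',u)\le M$ for all $y'$.
- **(H2)** For every $\varepsilon>0$ there are finitely many controls $u_j$ with $\min_jF(\cdot,\cdot,u_j)\le v+\varepsilon$.
- **(H3)** For every $r>0$ there is $\omega>0$ such that the excess $e:=F-v$ satisfies $e(x,y,u)+e(x,y',u)\ge\omega$ whenever $\operatorname{dist}(y,y')\ge r$.

None of them is affected by adding a bounded nonnegative Borel matching cost $h(x,y)$ to $F$.

**Calculus of variations.** In [6, Section 3], the marginals have compact supports $\mathcal X,\mathcal Y$, the control space is $L^q$, and
$$F(x,y,u)=\int_0^TL(X(s),u(s),y)\,ds+\phi(X(T),y),\qquad \dot X=u,\quad X(0)=x.\tag{2.1}$$
Take $L$ and $\phi$ continuous and nonnegative, with $L$ coercive and of $q$-growth in $u$. A bound on $F$ then bounds $u$ in $L^q$, which gives (H1). When $v$ is continuous, (H2) follows from compactness.

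**Controlled diffusions.** In the stochastic model of [6, Section 2], the functions $F(\cdot,\cdot,u)$ are uniformly bounded and equi-Lipschitz on compact sets. On such sets, the Arzelà–Ascoli theorem allows us to take $\mathcal U$ countable, and (H1) and (H2) hold.

**The Monge case.** Given a bounded nonnegative Borel function $v$, take $\mathcal U=\mathcal Y$, with $F(x,y,u)=v(x,y)$ if $u=y$ and $F=+\infty$ otherwise. Then $(\mathcal Q)$ is Monge's problem, and (H3) holds.

### 2.2 Bottlenecks, niches and monopolies

Fix reference probability measures $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Y$. We study the property

**(E)** $\ \inf(\mathcal Q)=\inf(\mathcal P)$ for all probability measures $\mu_0\ll\mu$ and $\nu_0\ll\nu$.

For a finite measure $m$ on $\mathcal X\times\mathcal Y$, we denote the marginals by $m_{\mathcal X},m_{\mathcal Y}$ and the conditional laws by $m^x,m_y$. We call $m$ *admissible* if $m_{\mathcal X}\ll\mu$ and $m_{\mathcal Y}\ll\nu$. A set is *negligible* if it is null for every admissible measure. The total variation norm is $\|\cdot\|$. For Borel sets $A,B$ and $t\in\mathbb R$, let
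$$\Gamma(A,B,t):=\{(x,y)\in A\times B:\ v(x,y)<t\}.$$

**Definition 2.1.** Suppose that $\Gamma(A,B,t)$ is not negligible. The triple $(A,B,t)$ is

- a *niche* if $\{x\in A:v(x,y)<t\}$ is at most countable for every $y\in B$;
- a *monopoly* if that set has at most one point for every $y\in B$;
- a *bottleneck* if there is $C>0$ such that, for every policy $\alpha$ and every admissible $m$ concentrated on $(A\times B)\cap\{F_\alpha<t\}$,
$$m_{\mathcal Y}\le\nu\quad\Longrightarrow\quad m_{\mathcal X}\le C\mu.\tag{2.2}$$

These properties survive shrinking $A$, $B$ or $t$, as long as $\Gamma(A,B,t)$ remains non-negligible. If $x_0$ is an atom of $\mu$, then $(\{x_0\},\mathcal Y,t_0)$ is both a monopoly and a bottleneck.

We shall use two facts.

**(N1)** If an admissible measure charges a universally measurable set $\Gamma$, then a multiple of one of its restrictions is a nonzero measure $m$, concentrated on a compact subset of $\Gamma$, with $m_{\mathcal X}\le\mu$ and $m_{\mathcal Y}\le\nu$. Indeed, restrict to a rectangle where both marginal densities are bounded, and use inner regularity. Now restrict $m$ to a set where the density of $m_{\mathcal X}$ is bounded below, and divide by that density. This gives a measure on $\Gamma$ with first marginal $\mu|_E$, where $\mu(E)>0$, and second marginal at most a multiple of $\nu$.

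**(N2)** An analytic set that is null for every plan in $\Pi(\mu,\nu)$ is contained in $(N\times\mathcal Y)\cup(\mathcal X\times N')$, with $\mu(N)=\nu(N')=0$. This is a theorem of Kellerer [10]; see also [8].

## 3 Equality of the values

**Theorem 3.1.** *Let $v$ be bounded.*

*(i) Assume (H1), or consider the Monge case. If there is no bottleneck, then (E) holds.*

*(ii) Assume (H3), and that $\nu$ is not a Dirac mass. If there is a bottleneck, then $\inf(\mathcal Q)>\inf(\mathcal P)$ for some $\mu_0,\nu_0$ with bounded densities with respect to $\mu,\nu$.*

### 3.1 Sufficiency

We first prove a statement about a single plan.

**Proposition 3.2.** *Assume (H1), or consider the Monge case. Let $\mu$ be atomless. Suppose that $\gamma\in\Pi(\mu,\nu)$ vanishes on $\Gamma(A,B,t)$ for every bottleneck $(A,B,t)$. Then, for the marginals $\mu,\nu$, we have $\inf(\mathcal Q)\le I(\gamma)$.*

*Proof.* Let $\Lambda\ge t_0$. Under (H1), take $\Lambda$ at least as large as the constant $M$ associated with $t_0$. Fix $\eta\in(0,1)$ and put
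$$\tau:=\eta^2/\Lambda,\qquad G(r):=\Lambda\sqrt{\eta^2+(r-1)^2}.$$
Then $|G'|\le\Lambda$ and $0\le G''\le\Lambda/\eta$.

*Step 1: a penalized problem.* A *schedule* is a pair $\pi=(\alpha,\kappa)$, defined up to $\mu$-null sets, consisting of a policy and a Borel probability kernel from $\mathcal X$ to $\mathcal Y$. We require that $F_\alpha\le t_0$ almost everywhere for $m_\pi:=\kappa^x\otimes\mu$, and that there be a countable Borel partition $(E_i)$ of $\mathcal X$ with
$$\int_{E_i}\kappa^x\,d\mu(x)\le\tau\nu\quad\text{for every }i.\tag{3.1}$$
The second marginal of $m_\pi$ then has a density $\rho_\pi$ with respect to $\nu$.

Schedules exist. Split $\mathcal X$ into sets $E_i$ of measure at most $\tau$. Since $\mu$ is atomless, there is a Borel map $S$ sending each $\mu|_{E_i}$ to $\mu(E_i)\nu$. Take $\kappa^x=\delta_{S(x)}$ and obtain $\alpha$ by selection.

Let $d(\pi,\pi')$ be the $\mu$-measure of the set where two schedules differ. This distance is complete. Indeed, along a subsequence with summable increments, the value at almost every $x$ is eventually constant. Partition $\mathcal X$ according to the index at which it stabilizes, and refine each piece by the partition of the corresponding schedule. This shows that the limit is a schedule.

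The functional
$$\Phi(\pi):=\int F_\alpha\,dm_\pi+\int G(\rho_\pi)\,d\nu$$
is nonnegative and $(t_0+2\Lambda)$-Lipschitz. Ekeland's principle gives a schedule $\pi=(\alpha,\kappa)$ such that
$$\Phi(\pi')\ge\Phi(\pi)-\eta\,d(\pi,\pi')\quad\text{for all schedules }\pi'.\tag{3.2}$$
Write $m,\rho,(E_i)$ for its measure, density and partition. Define bounded Borel functions by
$$p:=G'(\rho),\qquad w(x):=\int\big(F_\alpha(x,y)+p(y)\big)\,d\kappa^x(y).$$

*Step 2: approximate prices.* We claim that
$$w(x)\le v(x,y)+p(y)+5\eta\qquad\gamma\text{-a.e.}\tag{3.3}$$
Otherwise there are $i$ and $a,b\in\eta\mathbb Z$ such that (3.3) fails on a set of positive $\gamma$-measure in $A\times B$, where
$$A=E_i\cap\{a\le w<a+\eta\},\qquad B=\{b\le p<b+\eta\}.$$
On that set, $v<t:=\min(a-b-4\eta,t_0)$. Hence $\gamma$ charges $\Gamma(A,B,t)$, so $(A,B,t)$ is not a bottleneck and (2.2) fails for $C=1/\tau$.

There are thus a policy $\alpha'$ and an admissible measure on $(A\times B)\cap\{F_{\alpha'}<t\}$ with the following properties. Its second marginal is at most $\nu$, and the density $f$ of its first marginal exceeds $1/\tau$ on a set $E\subset A$ with $\mu(E)>0$. Multiplying it by $\mathbf 1_E(x)/f(x)$ gives a measure $m'$ with marginals $\mu|_E$ and $\sigma'\nu$, where $\sigma'\le\tau$.

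Replace $\pi$ on $E$ by $(\alpha',(m')^x)$. The result $\pi'$ is a schedule, with partition $\{E\}\cup\{E_j\setminus E\}_j$. Write $\int_E\kappa^x\,d\mu=\sigma\nu$. Since $E\subset E_i$, we also have $\sigma\le\tau$. Therefore
$$\int(\sigma'-\sigma)^2\,d\nu\le\tau\int(\sigma+\sigma')\,d\nu=2\tau\mu(E).$$
As $\rho_{\pi'}=\rho+\sigma'-\sigma$, Taylor's formula yields
$$\begin{aligned}\Phi(\pi')-\Phi(\pi)&\le\int(F_{\alpha'}+p)\,dm'-\int_Ew\,d\mu+\frac{\Lambda\tau}{\eta}\,\mu(E)\\&\le\big(t+b+\eta-a+\eta\big)\mu(E)\le-2\eta\,\mu(E).\end{aligned}$$
This contradicts (3.2), because $d(\pi,\pi')\le\mu(E)$.

Integrating (3.3) against $\gamma$ gives
$$\int F_\alpha\,dm+\int p\,(\rho-1)\,d\nu\le I(\gamma)+5\eta.$$
By convexity, $p(\rho-1)\ge G(\rho)-G(1)\ge\Lambda|\rho-1|-\Lambda\eta$. Thus
$$\int F_\alpha\,dm+\Lambda\int|\rho-1|\,d\nu\le I(\gamma)+(5+\Lambda)\eta.\tag{3.4}$$

*Step 3: restoring the second marginal.* Assume (H1). Then $F_\alpha(x,\cdot)\le\Lambda$ for almost every $x$. The measure $\min(1,1/\rho(y))\,m$ has marginals at most $\mu$ and $\nu$, and its mass is $1-\int(\rho-1)_+\,d\nu$. Complete it to a plan by any coupling of the missing marginals. With the policy $\alpha$, this plan costs at most the left side of (3.4).

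In the Monge case, $\kappa^x=\delta_{\alpha(x)}$ and $\rho=\sum_i\rho_i$, where $\rho_i\le\tau$ is the density in (3.1). Keep $x\in E_i$ if $(\rho_1+\dots+\rho_i)(\alpha(x))\le1$, and discard it otherwise. The image under $\alpha$ of the part kept has a density between $\min(\rho,1-\tau)$ and $1$. The discarded part is atomless and has mass at most $\int(\rho-1)_+\,d\nu+\tau$. Send it by a Borel map onto the missing part of $\nu$. The resulting transport map costs at most the left side of (3.4) plus $\Lambda\tau=\eta^2$.

In both cases, letting $\eta\to0$ concludes the proof. □

*Proof of Theorem 3.1(i).* Let $\mu_0\ll\mu$ and $\nu_0\ll\nu$. Suppose that $(A,B,t)$ is a bottleneck for $(\mu_0,\nu_0)$, with constant $C$. Intersect $A$ and $B$ with the sets where the respective densities lie in $[1/n,n]$. For large $n$, this gives a bottleneck for $(\mu,\nu)$ with constant $Cn^2$, which is excluded. Hence $(\mu_0,\nu_0)$ has no bottleneck, and in particular $\mu_0$ is atomless. Proposition 3.2 therefore applies to every plan in $\Pi(\mu_0,\nu_0)$. □

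### 3.2 Necessity

We make the demand for the bottleneck tasks so small that every worker trained for them must also perform distant tasks.

*Proof of Theorem 3.1(ii).* Let $(A,B,t)$ be a bottleneck with constant $C$. Choose two points in the support of $\nu$, at distance $4r>0$. Every task is at distance at least $2r$ from one of them. After shrinking $B$, we therefore have a ball $D$ with $\nu(D)>0$ and $\operatorname{dist}(B,D)\ge r$. Let $\omega$ be given by (H3), and set
$$a:=\inf\{s:\Gamma(A,B,s)\text{ is not negligible}\},\qquad\delta:=\min(t-a,\omega/2).$$
The set $\Gamma(A,B,a)$ is a countable union of negligible sets. Hence $a<t$ and $\delta>0$.

By (N1), there is a measure $m^1$ on $\Gamma(A,B,a+\delta/8)$ with $m^1_{\mathcal X}=\mu|_{A_1}\neq0$ and $m^1_{\mathcal Y}\le K\nu$, where $A_1\subset A$. Put
$$\theta:=\min\Big(\frac12,\frac1{2CK}\Big),\qquad b:=\inf\{s:\Gamma(A_1,D,s)\text{ is not negligible}\}.$$
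Again by (N1), there is a measure $m^2$ on $\Gamma(A_1,D,b+\theta\delta/8)$ with $m^2_{\mathcal X}=\mu|_E\ne0$, where $E\subset A_1$, and whose second marginal has bounded density. Let $\mu_0=\mu|_E$ and $\nu_0$ be the marginals of
$$\gamma_0:=\theta\,\mathbf 1_E(x)\,m^1+(1-\theta)\,m^2.$$
We normalize them at the end. They have bounded densities, $\nu_0(B)=\theta\mu(E)$, and $\nu_0|_B\le\theta K\nu$. Let $\ell=a$ on $B$ and $\ell=b$ on $D$. Then
$$I(\gamma_0)\le\int\ell\,d\nu_0+\tfrac14\theta\delta\,\mu(E).\tag{3.5}$$

Now take any plan $\gamma$ between $\mu_0$ and $\nu_0$, and any policy $\alpha$. By the definitions of $a$ and $b$, we have $v(x,y)\ge\ell(y)$ for $\gamma$-almost every $(x,y)$. Let
$$Z:=(E\times B)\cap\{F_\alpha<a+\delta\}.$$
By (2.2), the first marginal of $\gamma|_Z$ has a density $f\le C\theta K\le1/2$. Thus $E':=E\cap\{f>0\}$ satisfies $\mu(E')\ge2\gamma(Z)$.

For almost every $x\in E'$, there is $y\in B$ with $(x,y)\in Z$ and $v(x,y)\ge a$. Then $e(x,y,\alpha(x))<\delta\le\omega/2$, and (H3) gives $e(x,y',\alpha(x))\ge\delta$ for all $y'\in D$. Consequently $F_\alpha\ge\ell+\delta$ holds $\gamma$-almost everywhere on
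$$W:=\big((E\times B)\cup(E'\times D)\big)\setminus Z.$$
We have both
$$\gamma(W)\ge\theta\mu(E)-\gamma(Z)\qquad\text{and}\qquad\gamma(W)\ge\mu(E')-\gamma(Z)\ge\gamma(Z).$$
Adding these gives $\gamma(W)\ge\theta\mu(E)/2$, so
$$\int F_\alpha\,d\gamma\ge\int\ell\,d\nu_0+\tfrac12\theta\delta\,\mu(E).$$
Compare with (3.5) and divide by $\mu(E)$. This yields $\inf(\mathcal Q)-\inf(\mathcal P)\ge\theta\delta/4$. □

## 4 Conditions on the value function

Bottlenecks are defined through $F$, whereas niches and monopolies involve only $v$.

**Theorem 4.1.** *Let $v$ be bounded.*

*(i) If there is a monopoly, there is a bottleneck.*

*(ii) Every bottleneck $(A,B,t)$ becomes a niche after null sets are removed from $A$ and $B$.*

*(iii) Under (H2), if there is a bottleneck, there is a monopoly.*

Together with Theorem 3.1, this gives the following form of the comparison result.

**Corollary 4.2.** *Let $v$ be bounded. Under (H1), or in the Monge case, the absence of niches implies (E). Under (H1) and (H2), the absence of monopolies implies (E). If moreover (H3) holds and $\nu$ is not a Dirac mass, then (E) holds if and only if there is no monopoly.*

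### 4.1 A purification lemma

The next lemma is a variant of the approximate purification in [3]. Fix a refining sequence $(\mathcal I_k)$ of finite Borel partitions of $\mathcal X$ that separates points.

**Lemma 4.3.** *Let $m$ be a finite measure whose conditional laws $m_y$ are atomless. Let $q_1(x),\dots,q_n(x)$ and $h_1(x,y),\dots,h_n(x,y)$ be finite nonnegative Borel functions, with $\sum_jq_j=1$ everywhere and $\sum_jq_jh_j=1$ $m$-almost everywhere. For every $\varepsilon>0$, there is a Borel index $j(x)$ with $q_{j(x)}(x)>0$ such that $m':=h_{j(x)}(x,y)\,m$ satisfies $\|m'_{\mathcal Y}-m_{\mathcal Y}\|\le\varepsilon$.*

*Proof.* Take independent variables $\xi_J$, for $J\in\mathcal I_k$, uniform on $(0,1)$. For $x\in J$, let $j(x)$ be the first index with $q_1(x)+\dots+q_j(x)\ge\xi_J$. Then $H:=h_{j(x)}(x,y)$ has mean $1$. Truncate $H$ at a level $R$. Using independence between cells to bound the variance of $\int\min(H,R)\,dm_y$, we obtain
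$$\mathbb E\|m'_{\mathcal Y}-m_{\mathcal Y}\|\le2\int\sum_jq_j(h_j-R)_+\,dm+R\int\Big(\sum_{J\in\mathcal I_k}m_y(J)^2\Big)^{1/2}dm_{\mathcal Y}(y).$$
The first term is small for large $R$, independently of $k$. For fixed $R$, the second tends to $0$ as $k\to\infty$, because the inner sum decreases to the $m_y\otimes m_y$-measure of the diagonal, which is zero. Some realization therefore has the required property. □

Since $m'\ll m$, the laws $m'_y$ are again atomless, and the lemma can be iterated.

### 4.2 Proof of Theorem 4.1

*Proof of (i).* Let $(A,B,t)$ be a monopoly, and take $m$ on a compact subset of $\Gamma(A,B,t)$ as in (N1). That compact set is the graph $x=g(y)$ of a continuous map. Let $B'$ be the part of its domain where $dm_{\mathcal Y}/d\nu>0$. Then $g_\#(\nu|_{B'})\ll m_{\mathcal X}\ll\mu$; call its density $f$.

For large $C$, the measure $m$ charges $\Gamma(A',B',t)$, where $A':=A\cap\{f\le C\}$. Any measure $m'$ on this set lies on the graph of $g$. Hence $m'_{\mathcal Y}\le\nu$ implies $m'_{\mathcal X}\le\mathbf 1_{A'}f\mu\le C\mu$. Since $F_\alpha\ge v$, the triple $(A',B',t)$ is a bottleneck.

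*Proof of (ii).* Let $(A,B,t)$ be a bottleneck with constant $C$, and put $\Gamma=\Gamma(A,B,t)$.

*Step 1: admissible measures on $\Gamma$ have purely atomic laws $m_y$.* Suppose not. Restrict such a measure to the Borel set $\{(x,y):m_y(\{x\})=0\}$, apply (N1), and restrict once more in $x$. We obtain a nonzero admissible $m$ with atomless laws $m_y$, concentrated on a compact set $K\subset\Gamma$, such that $m_{\mathcal Y}\le\nu$ and $dm_{\mathcal X}/d\mu$ takes values in $\{0\}\cup[c,\infty)$ for some $c>0$.

Let $N\ge2$. Apply Lemma 4.3 with $q=(1/N,1-1/N)$, $h=(N,0)$ and $\varepsilon=\|m\|/4$. The resulting measure $m^0$ has mass at most $2\|m\|$. The density of its first marginal is at least $Nc$ on a set $E$ and vanishes elsewhere. Thus
$$\mu(E)\le\frac{2\|m\|}{Nc}.\tag{4.1}$$

Given $m^{k-1}$, partition the projection of $K$ on $\mathcal Y$ into finitely many Borel sets $B_j$ of diameter at most $2^{-k}$. Apply the lemma to $m^{k-1}$ with
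$$q_j(x)=(m^{k-1})^x(B_j),\qquad h_j(x,y)=\mathbf 1_{B_j}(y)/q_j(x),\qquad\varepsilon=2^{-k}\|m\|/4,$$
where $h_j=0$ if $q_j=0$. The new measure $m^k$ has the same first marginal, and $(m^k)^x$ is $(m^{k-1})^x$ conditioned on $B_{j(x)}$.

For almost every $x\in E$, the supports of $(m^k)^x$ are nested compact sets that shrink to a point $S(x)$, with $(x,S(x))\in K$. Hence $m^k$ converges narrowly to $m^\infty:=(\mathrm{id},S)_\#m^0_{\mathcal X}$. By lower semicontinuity of the norm, $\|m^\infty_{\mathcal Y}-m_{\mathcal Y}\|\le\|m\|/2$.

Multiply $m^\infty$ by a function of $y$ with values in $[0,1]$, so that its second marginal becomes $\min(m^\infty_{\mathcal Y},m_{\mathcal Y})\le\nu$. The resulting measure is admissible, has mass at least $\|m\|/2$, and lies on the graph of $S$ over $E$. By selection, it is concentrated on $\{F_\alpha<t\}$ for some policy $\alpha$. Now (2.2) gives $\|m\|/2\le C\mu(E)$, which contradicts (4.1) for $N>4C/c$.

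*Step 2: separability.* Let $\mathcal M$ be the set of probability measures on $\Gamma$ whose marginals have bounded densities with respect to $\mu$ and $\nu$. It is nonempty by (N1), and it is analytic for the narrow topology [4, Proposition 7.43]. Write $\mathcal M=\Psi(\Omega)$, with $\Omega$ Polish and $\Psi$ continuous. We claim that $\mathcal M$ is separable for $\|\cdot\|$.

If not, there are $\delta>0$ and an uncountable set $\Omega_0\subset\Omega$ whose images are at mutual distances greater than $\delta$. After removing countably many points, $\Omega_0$ has no isolated point. The set
$$O:=\{(z,z'):\|\Psi(z)-\Psi(z')\|>\delta\}$$
is open, by lower semicontinuity. Every ball centered in $\Omega_0$ therefore contains two arbitrarily small disjoint closed balls, centered in $\Omega_0$, whose product lies in $O$. Iterating gives a Cantor set whose images are at mutual distances greater than $\delta$.

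Let $\vartheta$ be an atomless probability on this Cantor set. The mixture $\bar m:=\int\Psi\,d\vartheta$ is admissible and concentrated on $\Gamma$. By Step 1, it is concentrated on the Borel set $\bar\Sigma:=\{(x,y):\bar m_y(\{x\})>0\}$, whose sections $\bar\Sigma_y$ are countable. The same is then true of $\Psi(z)$ for $\vartheta$-almost every $z$. These measures are therefore absolutely continuous with respect to
$$\lambda(W):=\int\#(W\cap\bar\Sigma)_y\,d\nu(y).$$
By the Lusin–Novikov theorem [9, Theorem 18.10], $\bar\Sigma$ is a countable union of Borel graphs over subsets of $\mathcal Y$. So $\lambda$ is a $\sigma$-finite Borel measure and $L^1(\lambda)$ is separable. It cannot contain an uncountable $\delta$-separated family, which proves the claim.

*Step 3: conclusion.* Let $(m_n)_{n\ge1}$ be norm dense in $\mathcal M$, and put
$$m^*:=\sum_n2^{-n}m_n,\qquad\Sigma:=\{(x,y):m^*_y(\{x\})>0\}.$$
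By Step 1, $m^*$ is concentrated on $\Sigma$, and hence so is every element of $\mathcal M$. By (N1), the analytic set $\Gamma\setminus\Sigma$ is negligible. By (N2), we can remove null sets from $A$ and $B$ so that $\Gamma\subset\Sigma$. Since the sections $\Sigma_y$ are countable, we have a niche.

*Proof of (iii).* Let $(A,B,t)$ be a bottleneck with constant $C$. Choose $t'<t$ such that $\Gamma':=\Gamma(A,B,t')$ is not negligible. By (H2), there are controls $u_1,\dots,u_n$ such that the sets $\{F(\cdot,\cdot,u_j)<t\}$ cover $\Gamma'$. Splitting a measure into $n$ pieces and applying (2.2) to constant policies, we find that every admissible $m$ on $\Gamma'$ satisfies
$$m_{\mathcal Y}\le\nu\quad\Longrightarrow\quad m_{\mathcal X}\le nC\mu.\tag{4.2}$$

Apply the proof of (ii) to $(A,B,t')$. It provides $m^*$ and $\Sigma$, with $\Gamma'\subset\Sigma$ after removal of null sets. Let $B_0:=\{dm^*_{\mathcal Y}/d\nu>0\}$. For a Borel set $J\subset\mathcal X$, put $B_J:=\{y\in B_0:m^*_y(J)>0\}$.

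Consider the measure with second marginal $\nu|_{B_J}$ and conditional laws $m^*_y(\,\cdot\mid J)$. It is absolutely continuous with respect to $m^*$, so (4.2) gives $\nu(B_J)\le nC\mu(J)$. Summing over $J\in\mathcal I_k$ and letting $k\to\infty$, we get
$$\int_{B_0}\#\Sigma_y\,d\nu(y)\le nC.$$
Thus $\Sigma_y$ is finite and nonempty for almost every $y\in B_0$. Since the partitions separate points, there is a cell $J$ for which $B':=\{y\in B_0:\#(\Sigma_y\cap J)=1\}$ has positive measure. The measure $m^*$ charges $\Gamma(A\cap J,B\cap B',t')$, and each section of this set has at most one point. This is a monopoly. □

## 5 Some particular cases

### 5.1 Sufficient conditions

**Semicontinuous value functions.** The following corollary contains the equality of [6, Proposition 3.1].

**Corollary 5.1.** *Let $v$ be bounded. Assume (H1), or consider the Monge case. Suppose that $\mu_0$ is atomless and that, at each point, $v$ is upper semicontinuous in at least one of its two variables. Then $\inf(\mathcal Q)=\inf(\mathcal P)$ for every $\nu_0$.*

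*Proof.* Take $(\mu,\nu)=(\mu_0,\nu_0)$, and suppose that $(A,B,t)$ is a niche, with $\Gamma=\Gamma(A,B,t)$. Fix countable bases of open sets. For each basic set $O\subset\mathcal Y$ that meets $B$, choose $y_O\in O\cap B$.

Let $(x,y)\in\Gamma$. If $v$ is upper semicontinuous in $x$ at this point, then $x$ lies in a basic set whose intersection with $A$ is countable. If it is upper semicontinuous in $y$, then $x$ lies in one of the countable sections $\Gamma_{y_O}$. The projection of $\Gamma$ on $\mathcal X$ is therefore countable. Hence $\Gamma$ is negligible, a contradiction. □

The description of minimizers in [6] carries over whenever the values agree. Indeed, $v_\gamma(x)\ge\int v(x,y)\,d\gamma^x(y)$. So $\gamma$ solves $(\mathcal Q)$ exactly when it solves $(\mathcal P)$ and this inequality is an equality almost everywhere.

**Constrained velocities and arbitrary Borel costs.** Here $v$ may fail to be upper semicontinuous in either variable.

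**Corollary 5.2.** *Consider (2.1) on $\mathbb R^d$, with controls taking values in a nonempty bounded Borel set $V\subset\mathbb R^d$. Let $L$ and $\phi$ be any bounded nonnegative Borel functions. If $\mu_0$ is absolutely continuous with respect to Lebesgue measure, then $\inf(\mathcal Q)=\inf(\mathcal P)$ for every $\nu_0$.*

*Proof.* We regard $\mathcal U$ as a Borel subset of $L^1$. Then $F$ is bounded and Borel, so (H1) holds. If $V$ is a singleton, there is only one control and nothing to prove. Otherwise, choose a simplex $\Delta$ with vertices in $V$ and with the same affine hull as $V$. Let $H$ be its direction space, of dimension $n\ge1$.

Suppose that $(A,B,t)$ is a niche for $(\mu_0,\nu_0)$. By Fubini's theorem and Lebesgue's density theorem, almost every $x\in A$ is an $n$-dimensional density point of $A\cap(x+H)$. We may thus pick $(x,y)\in\Gamma(A,B,t)$ with this property. Choose a control $u$ with $F(x,y,u)<t$, and let $X$ be its trajectory.

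Every $x'\in X(s)-s\Delta$ can be steered to $X(s)$ in time $s$, using the vertices of $\Delta$ as velocities. Following $u$ afterwards gives
$$v(x',y)\le F(x,y,u)+s\sup L<t$$
for small $s$. The simplex $X(s)-s\Delta$ lies in $x+H$, within distance $s\operatorname{diam}V$ of $x$, and its volume is a fixed multiple of $s^n$. For small $s$ it therefore meets $A$ in a set of positive $n$-dimensional measure. This contradicts the definition of a niche. □

**Unbounded costs.** Sufficiency extends to costs with integrable growth. Suppose that $F(x,y,u_0)\le a(x)+b(y)$ for some control $u_0$, where $a\in L^1(\mu_0)$ and $b\in L^1(\nu_0)$. In the Monge case, suppose instead that $v\le a+b$. Assume that $\mathcal X\times\mathcal Y$ is an increasing union of Borel rectangles $\mathcal X_n\times\mathcal Y_n$, and that the hypotheses of Theorem 3.1(i) hold on each of them for the normalized restrictions of $\mu_0,\nu_0$. Then the values agree.

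To see this, note that $\mu_0$ is atomless. Given $\delta>0$, choose $n$ and $A\subset\mathcal X_n$ with $1-\delta\le\mu_0(A)\le\nu_0(\mathcal Y_n)$, and put $\lambda=\mu_0(A)/\nu_0(\mathcal Y_n)$. For any plan $\gamma$, the measure $\lambda\gamma|_{A\times\mathcal Y_n}$ can be completed to a plan between $\mu_0|_A$ and $\lambda\nu_0|_{\mathcal Y_n}$ by adding mass at most $3\delta$. Apply the theorem to these marginals. Assign the remaining workers by any map and, outside the Monge case, give them the control $u_0$. The extra costs are bounded by integrals of $a$ and $b$ against parts of $\mu_0$ and $\nu_0$ of mass at most $3\delta$, so they vanish as $\delta\to0$.

### 5.2 The linear-quadratic case with a matching cost

Let $\mathcal X,\mathcal Y$ be nonempty bounded open subsets of $\mathbb R^d$, with normalized Lebesgue measures $\mu,\nu$. Let $h$ be a bounded nonnegative Borel function on $\mathcal X-\mathcal Y$. Adding it to the model of [6, Section 4] gives
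$$F(x,y,u)=h(x-y)+\frac12\int_0^T\big(|X(s)-y|^2+|u(s)|^2\big)\,ds,\qquad\dot X=u,\quad X(0)=x.\tag{5.1}$$
For such costs the criterion becomes pointwise.

**Corollary 5.3.** *(i) For (5.1), property (E) holds if and only if*
$$\liminf_{z'\to z,\ z'\ne z}h(z')\le h(z)\quad\text{for every }z\in\mathcal X-\mathcal Y.$$

*(ii) For Monge's problem with cost $h(x-y)$, property (E) holds if and only if, for every $t$, each open set that meets $\{h<t\}$ contains uncountably many of its points.*

*Proof.* For (5.1), the optimal trajectory is $X^{x,y}=y+a(s)(x-y)$, where $a(s)=\cosh(T-s)/\cosh T$. Hence $v=w(x-y)$, with $w(z)=h(z)+\frac12\tanh(T)|z|^2$. The excess is $e=\frac12\|X-X^{x,y}\|_{H^1}^2$, so
$$e(x,y,u)+e(x,y',u)\ge\tfrac14\|1-a\|_{H^1}^2\,|y-y'|^2.$$
Thus (H3) holds, while (H1) and (H2) hold by Section 2.1. In the Monge case, put $w=h$. In both cases, let $K_t:=\{w<t\}$. The condition in (i) says that no $K_t$ has an isolated point.

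Suppose that $z=x-y\in K_t$, with $x\in\mathcal X$ and $y\in\mathcal Y$, and that $K_t$ is countable in a neighborhood of $z$. Let $A,B$ be small balls of equal radius around $x,y$. The translation by $z$ shows that $\Gamma(A,B,t)$ is not negligible. If $z$ is isolated in $K_t$, we obtain a monopoly. In the Monge case we obtain a bottleneck even if $z$ is not isolated. Indeed, a map with graph in $\Gamma(A,B,t)$ is a translation on each of countably many disjoint pieces, so (2.2) holds with $C=|\mathcal X|/|\mathcal Y|$.

Conversely, let $(A,B,t)$ be a niche. Choose $(x,y)\in\Gamma(A,B,t)$ such that $x$ and $y$ are density points of $A$ and $B$, and put $z=x-y$. There is a small ball $O$ around $y$ such that, for all $z'$ near $z$,
$$B_{z'}:=O\cap B\cap(A-z')\quad\text{satisfies}\quad|B_{z'}|>\tfrac12|O|.$$

If $K_t$ were uncountable in every neighborhood of $z$, it would carry an atomless probability concentrated near $z$. By Fubini's theorem, some $y'$ would then belong to $B_{z'}$ for uncountably many $z'\in K_t$. This is impossible in a niche, so $K_t$ is countable near $z$.

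If $z$ is not isolated in $K_t$, then $B_z$ meets $B_{z'}$ for some other $z'\in K_t$, and $(A,B,t)$ is not a monopoly.

Both statements now follow from Theorem 3.1 and Corollary 4.2. □

### 5.3 Examples and counterexamples

In the first three examples, $\mathcal X=\mathcal Y=(0,1)$.

**Lower semicontinuity is not enough.** Let $h=\mathbf 1_{\mathbb R\setminus\{0\}}$ in (5.1). Then $v$ is bounded and lower semicontinuous, yet $\inf(\mathcal Q)>\inf(\mathcal P)$ for some marginals with bounded densities.

**A discontinuous cost with no gap.** Let $h$ vanish on the middle-thirds Cantor set and equal $1$ elsewhere. Then both (5.1) and Monge's problem with cost $h(x-y)$ satisfy (E).

**Equality without approximation by maps.** Let $h=\mathbf 1_{\mathbb R\setminus\mathbb Q}$. Problem (5.1) satisfies (E). However, Corollary 5.3(ii), applied to its value function, shows that the Monge value is strictly larger than $\inf(\mathcal P)$ for some bounded densities. For those marginals, no sequence of transport maps is minimizing for $(\mathcal Q)$.

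This example also separates the three obstructions. For (5.1) there is a niche but no bottleneck. For the associated Monge problem there is a bottleneck but no monopoly, so (H2) cannot be dropped from Theorem 4.1(iii).

**Infinite costs.** Unlike Pratelli's theorem for continuous costs, our criterion does not extend to arbitrary infinite costs. Let $\mathcal X=[0,1]$ and $\mathcal Y=[0,1]\times\{1,2\}$, with uniform measures. Put $v(x,y)=0$ if $x\le y_1$ and $v=+\infty$ otherwise.

There is no niche, because $A\cap[0,x]$ is uncountable whenever $x$ is a density point of $A$. Since $x$ and $y_1$ have the same law, a plan of finite cost must satisfy $x=y_1$. It therefore splits each worker between two tasks. The Kantorovich value is $0$, and the Monge value is infinite.

## References

[1] B. Acciaio, M. Beiglböck, G. Pammer, *Weak transport for non-convex costs and model-independence in a fixed-income market*, arXiv:2011.04274.

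[2] L. Ambrosio, *Lecture notes on optimal transport problems*, Lecture Notes in Math., 1812, Springer (2003).

[3] R.J. Aumann, Y. Katznelson, R. Radner, R.W. Rosenthal, B. Weiss, *Approximate purification of mixed strategies*, Math. Oper. Res., 8, 327–341 (1983).

[4] D.P. Bertsekas, S.E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*, Academic Press (1978).

[5] V.I. Bogachev, A.N. Kalinin, S.N. Popova, *On the equality of values in the Monge and Kantorovich problems*, J. Math. Sci., 238, 377–389 (2019).

[6] G. Carlier, A. Lachapelle, *A planning problem combining calculus of variations and optimal transport*, Appl. Math. Optim., 63, 1–9 (2011). Numbering follows hal-00432785v1.

[7] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47, 324–353 (1974).

[8] R. Haydon, V. Shulman, *On a measure-theoretic problem of Arveson*, Proc. Amer. Math. Soc., 124, 497–503 (1996).

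[9] A.S. Kechris, *Classical Descriptive Set Theory*, Springer (1995).

[10] H.G. Kellerer, *Duality theorems for marginal problems*, Z. Wahrsch. Verw. Gebiete, 67, 399–432 (1984).

[11] D. Lacker, *Dense sets of joint distributions appearing in filtration enlargements, stochastic control, and causal optimal transport*, arXiv:1805.03185.

[12] A.A. Lipchyus, *A remark on the equality in Monge and Kantorovich problems*, Theory Probab. Appl., 50, 689–693 (2006).

[13] G. Mokobodzki, *Ensembles à coupes dénombrables et capacités dominées par une mesure*, Séminaire de Probabilités XII, Lecture Notes in Math., 649, Springer (1978).

[14] A. Pratelli, *On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation*, Ann. Inst. H. Poincaré Probab. Statist., 43, 1–13 (2007).

[15] D.B. Shmoys, É. Tardos, *An approximation algorithm for the generalized assignment problem*, Math. Programming, 62, 461–474 (1993).

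[16] A.M. Vershik, P.B. Zatitskiy, F.V. Petrov, *Virtual continuity of measurable functions and its applications*, Russian Math. Surveys, 69 (2014).
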